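# Near-Optimal Aggregation Rules for Digital Representatives under Complete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative AI representative learns a member's preference only as far as she pays to reveal it, and otherwise falls back on its prior. Chen, Huang and Luo showed that two members withhold information when their representatives' outputs are averaged, and asked for mechanisms that repair this. We study the question for teams of $n$ members with quadratic losses on a bounded interval and a common communication cost. Members know one another's preferences. The designer does not, and makes no payments.

For noiseless representatives, every continuous monotone rule with pure equilibria has constant worst-case error, however cheap communication is. Yet a non-monotone randomized rule has a unique equilibrium arbitrarily close to the team optimum, provided that no preference equals the prior.

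Our main result is a rule for noisy representatives whose guarantee holds in every Nash equilibrium. With Gaussian representatives, its excess loss per member, including communication, is $O(n^{-1/2}\log^4 n)$ for any fixed cost function. With representatives that either learn the preference or sample from an atomless prior, and logarithmic cost with small trigger price $p$, its excess loss is $O(p\log^3(1/p))$ once $n\ge 2p^{-2}\ln(1/p)$. No rule guarantees less than $p(1-\sqrt p)$. In this model, a large team can therefore be represented as accurately as a single user, up to logarithmic factors.

## 1 Introduction

Generative AI (GenAI) systems are beginning to speak for people in collective decisions [11, 16]. Such a representative has to be briefed. Briefing takes effort, and the model's prior fills in whatever the member leaves out.

Chen, Huang and Luo [4] turned this observation into a game. Two members choose how much to reveal, and the team averages the expected outputs of their representatives. Aligned members free-ride, opposed members compete, and the decision generally differs from the one reached by direct participation. The authors leave other aggregation rules, corrective mechanisms and richer teams to future work.

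The problem is more serious in large teams. Under averaging, a member's influence shrinks with the team while her cost does not. Eventually nobody reveals anything, and the prior makes the decision. One might hope that a median, a small random committee or a better AI would fix this.

**Key Question 1.** *Can a conventional aggregation rule remove the distortion?*

For noiseless representatives we show that it cannot. A member whose preference lies between the prior and the decision does best by staying silent, so a monotone rule never learns where she stands.

**Key Question 2.** *Can any rule, without payments, make every equilibrium approximate direct participation?*

Yes. The main case is that of noisy outputs, where two difficulties arise. Members respond nonlinearly to their stakes, and those with small stakes do not respond at all. Also, a rule that moves the decision away from a default in proportion to effort must leave some bias in place to motivate that effort.

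We remove the first difficulty by a lottery that gives seat $j$ a weight proportional to $1/\sqrt j$. We remove the second by holding simultaneous referenda on the Gray-code digits of the decision.

**Key Question 3.** *What does delegation cost under the best rule?*

The answer depends on how a representative produces its output. Our contributions, all for the complete-information model of Section 3, are as follows.

- **Failure of Monotone Rules.** With noiseless representatives, every continuous monotone rule that has pure equilibria has one with mean squared error at least $1/256$. This holds for every team size and cost function, even when no preference is close to the prior (Theorem 1).
- **A Repair for the Original Game.** If no preference equals the prior, an explicit randomized rule has a unique equilibrium whose error and communication cost are arbitrarily small. This holds for every $n\ge2$ (Theorem 2).
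- **A General Rule for Noisy Representatives.** The *referendum rule* reads one bit from each representative it consults. In a large enough team, every equilibrium is close to an explicit weighted mean of the preferences (Theorem 5).
- **The Cost of Delegation.** In the Gaussian model on which [4] builds, the loss per member from delegation vanishes as the team grows (Theorem 6). For sampling representatives with logarithmic cost, the best guarantee in large teams is the trigger price $p$, up to a factor $O(\log^3(1/p))$ (Theorem 7).

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 analyzes the rules, Section 5 compares them with direct participation, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Work

**Digital Representatives.** Castro, Gao and Martin [3] model one user who sends an AI a costly Gaussian signal. Chen, Huang and Luo [4] keep the expected output of this model and solve the two-member averaging game. Other work builds representatives and measures their biases [11, 16, 20]. *We treat the aggregation rule as the object of design.*

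**Costly Participation.** Osborne, Rosenthal and Turner [19] show that moderates stay away from costly meetings, and Theorem 1 rests on a similar effect. For two alternatives, Ledyard [14] and Krishna and Morgan [12] show that turnout can measure preference intensity when voting costs are dispersed down to zero. Our lottery creates such dispersion when everyone has the same cost. Also for two alternatives, Grüner and Tröger [9] characterize optimal rules under a known value distribution, and Gersbach, Mamageishvili and Tejada [6] use a random first-round electorate. *We treat a continuum of decisions, worst-case profiles, unobserved effort and all equilibria.*

**Utilitarian Mechanisms.** Quadratic voting [13] and the quadratic transfers mechanism [5, 18] use money to make influence proportional to stakes. Camara, Immorlica and Lucier [2] use transfers to motivate costly learning. Theorem 2 adapts the quadratic penalty of Groves and Ledyard [10], replacing taxes by risk in the decision. It is a form of virtual implementation [1], and its proof uses a potential [17]. *Our rules use no transfers, and the designer cannot choose the shape of the cost.*

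**Gray Codes.** It is known in evolutionary computation that Gray coding creates no spurious local optima for a unimodal function [21]. *We need a quantitative counterpart for random digits that are only approximately optimal.*

## 3 System Model

Suppose that the GenAI's prior is $0$, Alice prefers $1/2$ and Bob prefers $1$. Direct participation gives $3/4$. At that decision, Alice's unbriefed representative already pulls in the direction she wants, so briefing it would cost her effort and weaken her pull. A successful rule has to overcome this incentive.

**Member Preferences.** There are $n\ge2$ members with preferences $\theta_i\in[-1,1]$ and mean $\bar\theta$. The prior is $\mu\in[-1,1]$, and $d_i=\theta_i-\mu$.

**GenAI as Digital Representatives.** Member $i$ chooses a revelation level $\alpha_i\in[0,1)$. Her representative outputs $X_i$, independently of the others, with
$$\mathbb E X_i=\alpha_i\theta_i+(1-\alpha_i)\mu. \tag{1}$$
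She pays $c(\alpha_i)$. The function $c$ is convex and continuously differentiable, with $c(0)=0$ and $c(\alpha)\to\infty$ as $\alpha\to1$. The *trigger price* is $p=c'(0)>0$.

This is the setting of [4], with the weight on the true preference used as the strategy. Their numerical specification is the *logarithmic cost* $c(\alpha)=-p\ln(1-\alpha)$.

We consider three technologies that satisfy (1).

- **Noiseless.** $X_i=\mu+\alpha_id_i$. This is the quantity aggregated in [4].
- **Gaussian.** $X_i\sim N\big(\mu+\alpha_id_i,\ \alpha_i(1-\alpha_i)\sigma^2\big)$, with $\sigma>0$. This is the realized posterior mean in [3].
- **Sampling.** With probability $\alpha_i$, $X_i=\theta_i$. Otherwise $X_i$ is drawn from an atomless distribution $Q$ on $[-1,1]$ with mean $\mu$. The rule is not told which case occurred. This is a truth-or-noise signal [15], describing a representative that invents a plausible answer when it has not understood its member.

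**Team Decision Formation.** We allow the following class of rules.

**Definition 1 (Aggregation Rule).** A rule first announces the outcome $\omega$ of a finite lottery. Members then choose their revelation levels simultaneously. Finally, the rule draws a decision $y\in\mathbb R$ from a distribution determined by $\omega$ and $X_1,\dots,X_n$. The rule may depend on $n$, $c$ and the technology. It observes neither preferences nor revelation levels.

**Member's Loss.** Member $i$ minimizes $L_i=\mathbb E[(\theta_i-y)^2+c(\alpha_i)]$. As in [4], members know the preference profile. An *equilibrium* specifies a Nash equilibrium, possibly mixed, for each $\omega$. Its *error* is
$$\Delta=\mathbb E(y-\bar\theta)^2,$$
where the expectation includes the lottery.

## 4 Game-Theoretical Analysis

Under averaging, in all three technologies, revealing $\alpha$ lowers a member's preference loss by at most $8\alpha/n$. It costs at least $p\alpha$, so nobody reveals when $n>8/p$. We first consider other rules for noiseless representatives, and then turn to noise.

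### 4.1 Noiseless Representatives

Call a rule *monotone* if, for each $\omega$, the decision is a continuous nondecreasing function of the outputs. Weighted averages, medians and trimmed means are monotone, whether applied to the team or to a random committee.

**Theorem 1 (Failure of Monotone Rules).** *Consider noiseless representatives with any $n\ge2$, $\mu$ and $c$. If a monotone rule has a pure equilibrium at every profile, then some profile with all $|d_i|\ge1/8$ has a pure equilibrium with $\Delta\ge1/256$.*

The proof is in Appendix A. The bound does not involve $p$, so a more capable AI does not remove it.

For $\delta\in(0,1]$, the *consensus rule* interprets $z_i=|X_i-\mu|/\delta-1$ as a proposal. After the outputs arrive, it draws a member $U$ uniformly and sets
$$y=\bar z+\delta^{-1/2}(z_U-\bar z),$$
where $\bar z$ is the mean proposal.

**Theorem 2 (Equilibrium of the Consensus Rule).** *Consider noiseless representatives with $2\delta<\min_i|d_i|$, and let $\Gamma=\sum_i c(2\delta/|d_i|)$. The consensus rule has a unique equilibrium. It is pure and satisfies*
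$$\sum_i c(\alpha_i)\le\Gamma,\qquad \Delta\le2\Gamma+2\delta .$$
*At every profile with all $d_i\ne0$, both bounds tend to zero as $\delta\to0$.*

The proof is in Appendix A. The condition $d_i\neq0$ is also the case analyzed in [4]. Disagreement among proposals creates risk for everyone, and this risk plays the role of a quadratic tax.

The consensus rule has to read displacements of order $\delta$ accurately. Noisy outputs call for a different construction.

### 4.2 The Referendum Rule

A *test* is a Borel set $\mathcal P$ of outputs. Let $\nu$ be the probability that an unbriefed representative's output lies in $\mathcal P$. Define
$$r_i(\alpha)=\Pr(X_i\in\mathcal P\mid\alpha_i=\alpha)-\nu,\qquad V_i(\gamma)=\sup_\alpha\,[\gamma r_i(\alpha)-c(\alpha)].$$
Thus $V_i(\gamma)$ is the member's gain from briefing when passing the test is worth $\gamma$ to her. Her *responsiveness* is
$$I_i=2\int_0^\infty\frac{V_i(\gamma)+V_i(-\gamma)}{\gamma^3}\,d\gamma .$$

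The rule takes a test and two numbers $\tau\in(0,e^{-2}]$ and $I_*>0$ such that
$$c(\alpha)\ge\tau|r_i(\alpha)|\ \text{ for all } i,\alpha,\qquad \bar I:=\frac1n\sum_iI_i\ge I_*,\qquad n\ge\frac{2\ln(1/\tau)}{\tau^2}. \tag{2}$$
Its target is the weighted mean
$$m=\frac{\sum_iI_i\theta_i}{\sum_iI_i}.$$
In Section 5 we choose tests for which the weights are equal or nearly so.

Set
$$\ell=\ln\frac1\tau,\quad \eta=\frac1{32\ell},\quad J=\lceil\tau^{-2}\rceil,\quad w_j=\frac{\eta}{\sqrt j},\quad \rho=\frac{43}{\eta^2I_*}.$$
Let $T$ be the largest integer with $4^{-T}\ge\ell\rho$. Appendix B.1 shows that $I_i\le1/\tau$. Hence $\rho\ge\tau$, $T\le\ell$ and $TJ\le n$. Let $H$ be the distribution function with density
$$h(x)=\frac{\exp\big(-\ell\,(|x|-3)_+\big)}{6+2/\ell}.$$

**Definition 2 (Referendum Rule).** If $T\le0$, output $y=0$. Otherwise proceed as follows.

1. *Lottery.* Fill $T$ committees of $J$ seats each with distinct members, uniformly at random. Give each seat an independent uniform sign. Announce the seats and signs.
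2. *Scores.* If seat $j$ of committee $t$ has occupant $i_j$ and sign $\xi_j$, that committee's score is
$$S_t=\sum_{j=1}^J\xi_jw_j\big(\mathbf 1\{X_{i_j}\in\mathcal P\}-\nu\big).$$
3. *Digits.* Independently for each $t$, set $b_t=+1$ with probability $H(S_t)$, and $b_t=-1$ otherwise.
4. *Decision.* Output
$$y=\sum_{t=1}^T2^{-t}\,b_1b_2\cdots b_t. \tag{3}$$

Equation (3) decodes a reflected Gray code. Changing $b_t$ reflects the decision about the midpoint of the dyadic interval selected by the earlier digits.

### 4.3 Best Response Analysis

Given the lottery and the strategies, the digits are independent. Define the *stake* of preference $\theta$ in digit $t$ by
$$s_t(\theta)=\mathbb E[(\theta-y)^2\mid b_t=-1]-\mathbb E[(\theta-y)^2\mid b_t=+1].$$
Here conditioning means fixing $b_t$ and leaving the other digits unchanged. The stake is affine in $\theta$, and $|s_t|\le4$ on $[-1,1]$. The *regret* of digit $t$ is
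$$\rho_t=|s_t(m)|\,\Pr\big(b_ts_t(m)<0\big).$$

**Proposition 3 (Regret of Each Referendum).** *Assume (2). With probability at least $1-\tau$ over the lottery, every Nash equilibrium of the resulting game has $\rho_t\le\rho$ for all $t$. For every lottery outcome and every Nash equilibrium, the occupant of seat $j$ pays at most $w_j$ in expectation.*

The proof is in Appendix B. To see the role of the weights, suppose that members act when weight times stake exceeds a threshold. For stake $x$, the active seats are those with $j$ up to a multiple of $x^2$, and their total weight is proportional to $x$. Every best-response curve is a mixture of such thresholds. The committee's total response is therefore nearly linear in the stakes, whatever the cost function.

### 4.4 Nash Equilibrium

Proposition 3 says that each digit is nearly optimal given the others. The Gray code turns this into a guarantee for the decision.

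**Proposition 4 (From Digits to Decisions).** *Let $b_1,\dots,b_T$ be any independent signs, let $m\in[-1,1]$, and define $y$ by (3). If $\sum_t\rho_t\le4^{-T}$, then $\mathbb E(y-m)^2\le6\cdot4^{-T}$.*

**Theorem 5 (Equilibria of the Referendum Rule).** *Assume (2). Every equilibrium of the referendum rule satisfies*
$$\mathbb E(y-m)^2=O\!\left(\frac{\log^3(1/\tau)}{I_*}\right),\qquad \sum_i\mathbb E\,c(\alpha_i)\le\frac1\tau,$$
*with an absolute implied constant. An equilibrium exists if each $r_i$ is continuous.*

Both proofs are in Appendix C. The rule uses very little of what a representative says. It learns mainly from which members find it worthwhile to brief theirs. The competitive revelation observed in [4] thus becomes the source of accuracy.

## 5 Equilibrium Outcomes of Digital Representatives

### 5.1 Baseline

In the baseline of [4], each member pays $C>0$ to participate directly, and the team chooses $\bar\theta$. With $e^B=\sum_i(\theta_i-\bar\theta)^2$, the team's total losses without and with representatives are
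$$L^B=e^B+nC,\qquad L^*=e^B+n\Delta+\sum_i\mathbb E\,c(\alpha_i). \tag{4}$$
No procedure has total loss below $e^B$. We call $(L^*-e^B)/n$ the *excess loss per member*.

### 5.2 Outcome Comparison

**Theorem 6 (Gaussian Representatives).** *Fix $\sigma$ and $c$. For all sufficiently large $n$, there is a referendum rule that has an equilibrium at every profile, and all of whose equilibria satisfy*
$$L^*\le e^B+O(\sqrt n\,\log^4n).$$
*The implied constant and the threshold on $n$ depend only on $\sigma$ and $c$.*

The proof is in Appendix D.1. A light briefing changes the spread of the output much more than its mean. Testing whether the output has moved away from the prior therefore gives all members almost the same responsiveness, including those who agree with the prior.

**Theorem 7 (Sampling Representatives).** *Let $p\le e^{-2}$.*

1. *For any cost $c$ with trigger price $p$ and any $n\ge2p^{-2}\ln(1/p)$, there is a referendum rule that has an equilibrium at every profile. All its equilibria have total expected communication cost at most $1/p$, and*
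$$\Delta=O\big(c(1/2)\log^3(1/p)\big)$$
*with an absolute constant. For the logarithmic cost, this is $O(p\log^3(1/p))$.*
2. *Take the logarithmic cost, any $n$ and any rule. However an equilibrium is selected at each unanimous profile, one of them has $\Delta\ge p(1-\sqrt p)$.*

The proof is in Appendix D.2. The upper bound holds for the worst equilibrium, and the lower bound holds even for the best.

For comparison, a lone user with logarithmic cost who adopts her representative's output has error $\min\{p,\mathbb E_Q(\theta-X)^2\}$. Under a suitable rule, free-riding and conflict in a large team add only logarithmic factors to this single-user bound $p$.

Substituting Theorems 2, 6 and 7 into (4) gives the comparison with direct participation.

**Corollary 8 (Representatives versus Direct Participation).**

1. *With noiseless representatives, any $C>0$ and all $d_i\ne0$, the consensus rule has $L^*<L^B$ for all sufficiently small $\delta$.*
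2. *With Gaussian representatives and any $C>0$, every sufficiently large team has a rule with $L^*<L^B$ at all profiles and in all equilibria.*
3. *With sampling representatives, logarithmic cost, $p\le e^{-2}$ and $n\ge2p^{-2}\ln(1/p)$, such a rule exists if $C>K_0\,p\log^3(1/p)$, where $K_0$ is an absolute constant. If $C<p(1-\sqrt p)$, no rule with equilibria at every profile has this guarantee.*

## 6 Conclusion

Much of the distortion caused by digital representatives is due to the aggregation rule. In the noiseless game, monotone rules keep a constant error at every level of AI capability. Other rules make the loss per member arbitrarily small for noiseless representatives when no preference equals the prior, and for Gaussian representatives in large teams. For sampling representatives with logarithmic cost, the unavoidable loss in large teams is the trigger price, up to logarithmic factors.

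These results assume complete information among members and a common cost function. The referendum bounds are asymptotic: our proof of Theorem 5 gives a constant of about $10^6$. It remains open whether the logarithms in Theorem 7 are necessary, how small a team suffices, and what can be guaranteed when members do not know the profile.

## Appendix A: Noiseless Representatives

### Proof of Theorem 1

By reflection, assume $\mu\le0$. Measure positions from $\mu$, so that all preferences in $[0,1]$ are allowed.

Call $\lfloor n/2\rfloor$ members *moderates*, and let $q\in[1/3,1/2]$ be their share. The other members have preference $1$. The moderates have preference $1/2$ in profile $A$ and $1/8$ in profile $B$. Then
$$\bar\theta_A=1-q/2\ge3/4,\qquad \bar\theta_A-\bar\theta_B=3q/8\ge1/8 .$$
Fix $\omega$ and a pure Nash equilibrium at $A$, with decision $y$.

If $y\le1/2$, its squared error is at least $1/16$. Pair it with any pure Nash equilibrium at $B$.

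If $y>1/2$, every moderate is silent. Otherwise she could reveal slightly less. By continuity and monotonicity the decision would stay in $(1/2,y]$, and her cost would strictly fall.

The same strategies are then a Nash equilibrium at $B$. A moderate who reveals pays a cost and can only raise a decision that is already too high for her. The other members' incentives are unchanged. The two squared errors sum to at least $(\bar\theta_A-\bar\theta_B)^2/2\ge1/128$.

In both cases the paired errors sum to at least $1/128$. Averaging over $\omega$ gives $\Delta\ge1/256$ at $A$ or at $B$. ∎

### Proof of Theorem 2

Write $\operatorname{Var}$ for the empirical variance of a vector. We have $z_i=\alpha_i|d_i|/\delta-1$ and
$$L_i=(\theta_i-\bar z)^2+\delta^{-1}\operatorname{Var}(z)+c(\alpha_i).$$
This is strictly convex in $\alpha_i$. Best responses, including those to mixed strategies, are therefore unique, and all equilibria are pure.

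Define
$$\Psi=(\bar z-\bar\theta)^2+\delta^{-1}\operatorname{Var}(z-\delta\theta)+\sum_ic(\alpha_i).$$
Up to a constant, $\Psi$ equals $\bar z^2-\frac2n\sum_i\theta_iz_i+\delta^{-1}\operatorname{Var}(z)+\sum_ic(\alpha_i)$. Thus $\Psi-L_i$ does not depend on $\alpha_i$, and the equilibria are the coordinatewise minimizers of $\Psi$.

On $[0,1)^n$, the function $\Psi$ is differentiable and strictly convex, and it diverges as any $\alpha_i\to1$. Its only coordinatewise minimizer is therefore its unique global minimizer.

The proposals $z_i=\bar\theta+\delta(\theta_i-\bar\theta)$ lie in $[-1,1]$, so they need only $\alpha_i\le2\delta/|d_i|<1$. They make the first two terms of $\Psi$ vanish. Hence $\Psi\le\Gamma$ at equilibrium, which bounds the cost. Finally,
$$\Delta=(\bar z-\bar\theta)^2+\delta^{-1}\operatorname{Var}(z)\le2\Psi+2\delta\operatorname{Var}(\theta)\le2\Gamma+2\delta .\qquad∎$$

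## Appendix B: Proof of Proposition 3

We use the Azuma–Hoeffding inequality [8] in the following form. Suppose the $j$th increment of a martingale lies, given the past, in an interval of length $a_j$. Then a total deviation of at least $x$ has probability at most $2\exp(-2x^2/\sum_j a_j^2)$.

Since $\ell\ge2$,
$$\sum_{j\le J}w_j^2\le\eta^2(1+\ln J)\le3\ell\eta^2=\frac3{1024\,\ell}. \tag{5}$$

### B.1 Linearizing the response

The function $V_i$ is convex and vanishes on $[-\tau,\tau]$. Its slopes lie in $[-\nu,1-\nu]$. Let $V_i'$ be the average of its one-sided derivatives, and put
$$\Lambda_i(\gamma)=V_i'(\gamma)-V_i'(-\gamma).$$
Then $\Lambda_i$ is odd, nondecreasing, bounded by $1$ in absolute value, and zero on $(-\tau,\tau)$. Integration by parts gives
$$I_i=\int_0^\infty\Lambda_i(\gamma)\gamma^{-2}\,d\gamma\le1/\tau .$$

**Lemma 9.** *For any $x\in[-1,1]$ and any $u_j\in[e^{-\ell w_j},e^{\ell w_j}]$,*
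$$\Big|\frac12\sum_{j\le J}w_j\Lambda_i(w_ju_jx)-\eta^2I_ix\Big|\le2\eta .$$

*Proof.* By oddness, assume $x>0$. For $v\in(0,1)$, let
$$\gamma_v=\inf\{\gamma>0:\Lambda_i(\gamma)>v\}\in[\tau,\infty].$$
Fubini's theorem gives $I_i=\int_0^1dv/\gamma_v$.

Fix $v$. Put $N=\eta x/\gamma_v\le\sqrt J$ and $A_v=\{j\le J:\Lambda_i(w_ju_jx)>v\}$. The set $A_v$ contains $j$ if $\sqrt j/u_j<N$, and omits $j$ if $\sqrt j/u_j>N$. Also,
$$|\sqrt j/u_j-\sqrt j|\le2\ell w_j\sqrt j=2\ell\eta\le1 .$$
So $A_v$ contains every $j$ with $\sqrt j<N-1$ and no $j$ with $\sqrt j>N+1$. Comparison with an integral gives
$$2N-4\le\sum_{j\in A_v}j^{-1/2}\le2N+2 .$$
Thus $\frac12\sum_{j\in A_v}w_j$ is within $2\eta$ of $\eta^2x/\gamma_v$. Integrate over $v$. ∎

### B.2 A good event for the lottery

The equilibrium may depend on the lottery, so we need concentration for all possible stakes at once.

Let $\mathcal G$ be the set of affine functions whose values at $\pm1$ lie in $\tau\mathbb Z\cap[-1,1]$. Then $|\mathcal G|\le9\tau^{-2}$. Define the strictly increasing maps
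$$\kappa_j^\pm(x)=w_jx\exp(\pm\ell w_j\operatorname{sgn}x).$$
For one committee and $g\in\mathcal G$, put
$$Y^\pm(g)=\sum_j\xi_jw_j\,V_{i_j}'\big(\xi_j\,\kappa_j^\pm(g(\theta_{i_j}))\big).$$
Averaging $\xi V_i'(\xi\gamma)$ over the sign $\xi$ gives $\Lambda_i(\gamma)/2$. Each occupant is uniform on the team, and $\frac1n\sum_iI_ig(\theta_i)=\bar Ig(m)$ because $g$ is affine. Lemma 9 therefore yields
$$|\mathbb EY^\pm(g)-\eta^2\bar Ig(m)|\le2\eta. \tag{6}$$

Reveal the pairs $(i_j,\xi_j)$ in order, and consider the Doob martingale of $Y^\pm(g)$. Changing the $j$th pair changes the $j$th term by at most $2w_j$. It also replaces at most one of the $n-j$ remaining members. This changes the conditional expectation of all later terms by at most
$$\sum_{k>j}\frac{2w_k}{n-j}\le2w_j .$$
So the $j$th increment lies in an interval of length $4w_j$. By (5),
$$\Pr\big(|Y^\pm(g)-\mathbb EY^\pm(g)|\ge\tfrac12\big)\le2\exp\Big(-\frac1{32\sum_jw_j^2}\Big)\le2\tau^{10}.$$

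Call the lottery *good* if all these deviations are below $1/2$, for every committee, every $g\in\mathcal G$ and both signs. The lottery fails to be good with probability at most $36T\tau^8\le\tau$.

### B.3 Equilibrium scores

Fix a lottery outcome, a Nash equilibrium and a committee. Drop the index $t$, and let $\pi=\mathbb Eh(S)>0$.

Let $S_{-j}$ be the score without seat $j$. Its occupant cannot affect the other digits. Her expected preference loss is therefore a constant minus $s(\theta_{i_j})\,\mathbb EH(S)$.

As a function of her $r_{i_j}(\alpha)$, the quantity $\mathbb EH(S)$ is affine with slope $\xi_jw_j\pi_j$, where
$$\pi_j=\mathbb E\int_0^1h\big(S_{-j}+\xi_jw_j(v-\nu)\big)\,dv .$$
The argument of $h$ is within $w_j$ of $S$, and $\ln h$ is $\ell$-Lipschitz. Hence
$$e^{-\ell w_j}\le\pi_j/\pi\le e^{\ell w_j}. \tag{7}$$

The occupant thus maximizes $\gamma_jr_{i_j}(\alpha)-c(\alpha)$, where $\gamma_j=\xi_jw_j\pi_js(\theta_{i_j})$. Silence gives zero, so she pays at most $|\gamma_j|\le w_j$. Here we used $h\le1/6$ and $|s|\le4$. This proves the cost claim.

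For every maximizer $\alpha$, the number $r_{i_j}(\alpha)$ is a subgradient of $V_{i_j}$ at $\gamma_j$. So is its mean $\bar r_j$ under her strategy. Moreover, $\mathbb ES=\sum_j\xi_jw_j\bar r_j$.

Now suppose the lottery is good. The affine function $f=\pi s$ satisfies $|f|\le2/3$. Choose $g^-,g^+\in\mathcal G$ with
$$f-\tau\le g^-<f<g^+\le f+\tau\quad\text{on }[-1,1].$$
By (7),
$$\kappa_j^-(g^-(\theta_{i_j}))<\xi_j\gamma_j<\kappa_j^+(g^+(\theta_{i_j})).$$
The convex function $\gamma\mapsto V_{i_j}(\xi_j\gamma)$ has subgradient $\xi_j\bar r_j$ at $\xi_j\gamma_j$. Monotonicity of subgradients gives $Y^-(g^-)\le\mathbb ES\le Y^+(g^+)$. Using (6) and $\bar I\tau\le1$, we obtain
$$|\mathbb ES-\eta^2\bar I\pi s(m)|\le\tfrac12+2\eta+\eta^2\le1. \tag{8}$$

### B.4 Bounding the regret

If $s(m)=0$, the regret is zero. Otherwise, since $h$ is even, we may assume $s(m)>0$. The probability of the wrong digit is $q=\mathbb E[1-H(S)]$.

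By (8), $\mathbb ES\ge-1$. The terms of $S$ are independent, with ranges of length $w_j$. By (5), $\Pr(|S-\mathbb ES|\ge1)\le\tau$.

- If $\mathbb ES\ge5$, then $q\le\tau+1-H(4)\le2\tau$.
- If $\mathbb ES<5$, then (8) gives $\pi s(m)\le6/(\eta^2I_*)$. For $x\ge-3$ we have $1-H(x)\le7h(x)$, so $q\le7\pi+\tau$.

In both cases,
$$q\,s(m)\le\frac{42}{\eta^2I_*}+8\tau\le\rho,$$
because $\tau\le1/I_*$ and $8\le\eta^{-2}$. ∎

## Appendix C: Proofs of Proposition 4 and Theorem 5

### Proof of Proposition 4

Put $\varepsilon=2^{-T}$. Define $y_{T+1}=0$ and $y_t=b_t(2^{-t}+y_{t+1})$, so that $y=y_1$. Since $|y_{t+1}|\le2^{-t}-\varepsilon$,
$$a_t:=2^{-t}+\mathbb Ey_{t+1}\ge\varepsilon .$$
Let $\beta_t=\mathbb Eb_t$, and define
$$m_1=m,\qquad m_{t+1}=\beta_tm_t-2^{-t},\qquad D_t=\mathbb E(y_t-m_t)^2 .$$
Because $b_t$ is independent of $y_{t+1}$, expanding the square gives
$$D_t=D_{t+1}+(1-\beta_t^2)m_t^2. \tag{9}$$

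By (9), neither $D_1-D_t$ nor $m_t$ depends on the distribution of $b_t$. Comparing $D_t$ at $b_t=-1$ and $b_t=+1$ therefore gives $s_t(m)=4m_ta_t$. With $q_t=\Pr(b_tm_t<0)$, we have
$$\rho_t=4|m_t|a_tq_t,\qquad \beta_tm_t=(1-2q_t)|m_t|. \tag{10}$$

*The variance terms.* We have $|m_t|\le|\mathbb Ey_t|+\sqrt{D_t}\le a_t+\sqrt{D_1}$. By (10),
$$(1-\beta_t^2)m_t^2\le4q_tm_t^2=\rho_t\frac{|m_t|}{a_t}\le\rho_t\Big(1+\frac{\sqrt{D_1}}\varepsilon\Big).$$

*The last term.* Let $o_t=(|m_t|-2^{1-t})_+$, so that $o_1=0$. By (10),
$$|m_{t+1}|\le\big||m_t|-2^{-t}\big|+2q_t|m_t|\le2^{-t}+o_t+\frac{\rho_t}{2\varepsilon}.$$
Thus $o_{t+1}\le o_t+\rho_t/(2\varepsilon)$. Since $\sum_t\rho_t\le\varepsilon^2$, we get $o_{T+1}\le\varepsilon/2$. Hence $D_{T+1}=m_{T+1}^2\le9\varepsilon^2/4$.

Summing (9) gives $D_1\le\frac{13}4\varepsilon^2+\varepsilon\sqrt{D_1}$. Therefore $\sqrt{D_1}\le\frac{1+\sqrt{14}}2\varepsilon$, and $D_1\le6\varepsilon^2$. ∎

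### Proof of Theorem 5

If $T\le0$, nobody reveals and $(y-m)^2\le1<4\ell\rho$.

Suppose $T\ge1$. On a good lottery, Proposition 3 gives
$$\sum_t\rho_t\le\ell\rho\le4^{-T}<4\ell\rho .$$
Proposition 4 then bounds the conditional mean squared distance from $m$ by $24\ell\rho$. Other lotteries contribute at most $4\tau$. Hence
$$\mathbb E(y-m)^2\le24\ell\rho+4\tau\le26\ell\rho=O(\ell^3/I_*).$$
The total cost is at most $T\sum_jw_j\le2\ell\eta\sqrt J\le1/\tau$.

For existence, note that any $\alpha$ with $c(\alpha)>4$ is strictly dominated by silence. The remaining strategies form a compact interval, and losses are continuous if the $r_i$ are. Glicksberg's theorem [7] states that a finite-player game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium. Apply it for each lottery outcome. ∎

## Appendix D: The Two Noisy Technologies

For any $\alpha>0$ and $\gamma>0$, we have $V_i(\gamma)+V_i(-\gamma)\ge(\gamma|r_i(\alpha)|-c(\alpha))_+$. Integrating gives
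$$I_i\ge r_i(\alpha)^2/c(\alpha). \tag{11}$$

### D.1 Proof of Theorem 6

Throughout, $n$ is large in terms of $\sigma$ and $c$. Set
$$\tau=\sqrt{\ln n/n},\qquad a^2=2\tau/p,\qquad \mathcal P=\{x:|x-\mu|>a\sigma\}.$$
Then $\nu=0$ and $n\ge2\ell/\tau^2$. We index $r$, $V$ and $I$ by the displacement $d\in[-2,2]$.

For $\alpha>0$ and a standard normal $Z$,
$$r_d(\alpha)=\Pr(|Z+u|>v),\qquad u=\frac d\sigma\sqrt{\frac\alpha{1-\alpha}},\qquad v=\frac a{\sqrt{\alpha(1-\alpha)}} .$$
This is continuous in $\alpha$ and tends to $r_d(0)=0$ as $\alpha\to0$.

As a function of $u$, the probability is even and smallest at $0$, with second derivative at most $1/2$. Thus $0\le r_d-r_0\le\min\{1,u^2/4\}$. Treating $\alpha\le1/2$ and $\alpha>1/2$ separately, and using $c(\alpha)\ge p\alpha$, gives
$$0\le r_d(\alpha)-r_0(\alpha)\le Kc(\alpha),\qquad K=2\max\{1,\sigma^{-2}\}/p. \tag{12}$$

*Conditions (2).* Chebyshev's inequality gives $r_0(\alpha)\le\alpha/a^2\le c(\alpha)/(2\tau)$. By (12), $\tau r_d\le c$ once $K\tau\le1/2$.

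At $\alpha=a^2$, for large $n$, we have $r_0\ge\Pr(|Z|>\sqrt2)>1/7$ and $c(a^2)\le2pa^2=4\tau$. By (11) and (12),
$$I_d\ge I_0\ge I_*:=\frac1{196\tau}.$$

*The weights are nearly equal.* Since $r_d\ge0$, the function $V_d$ vanishes at negative arguments. Put $\zeta=K\sqrt\tau<1/2$. For $0<\gamma\le\sqrt\tau$, (12) gives
$$V_d(\gamma)\le\sup_\alpha[\gamma r_0(\alpha)-(1-\zeta)c(\alpha)]=(1-\zeta)\,V_0\Big(\frac\gamma{1-\zeta}\Big).$$
For larger $\gamma$, use $V_d(\gamma)\le\gamma$. Integrating,
$$I_0\le I_d\le\frac{I_0}{1-\zeta}+\frac2{\sqrt\tau}=\big(1+O(\sqrt\tau)\big)I_0 .$$
Consequently $|m-\bar\theta|=O(\sqrt\tau)$ at every profile.

Theorem 5 now gives existence, $\Delta=O(\tau\log^3n)$, and total cost at most $1/\tau\le\sqrt n$. Substitute these bounds into (4). ∎

### D.2 Proof of Theorem 7

*Upper bound.* Let $\mathcal P$ be the set of outputs above a median of $Q$. Then $\nu=1/2$ and $r_i(\alpha)=\pm\alpha/2$, where the sign depends on whether $\theta_i\in\mathcal P$. For $\gamma\ge0$,
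$$V_i(\gamma)+V_i(-\gamma)=\sup_\alpha[\gamma\alpha/2-c(\alpha)].$$
This does not depend on $i$, so $m=\bar\theta$.

Conditions (2) hold with $\tau=p$ and, by (11) at $\alpha=1/2$, with $I_*=1/(16c(1/2))$. The $r_i$ are continuous. Apply Theorem 5.

*Lower bound.* Consider the unanimous profiles at the points
$$\theta=-1+2k\sqrt p,\qquad k=0,\dots,\lfloor p^{-1/2}\rfloor .$$
There are $N\ge p^{-1/2}$ of them. Fix $\omega$ and one such profile. All members have the same expected preference loss $v=\mathbb E[(\theta-y)^2\mid\omega]$. Suppose $v<p$.

Take any member. Let $A\ge0$ be her expected preference loss when her representative outputs $\theta$, and let $B\ge0$ be that loss when it samples from $Q$. Since $v$ is finite, so is $B$. She minimizes
$$\alpha A+(1-\alpha)B-p\ln(1-\alpha),$$
which has a unique minimizer. If that minimizer were positive, the first-order condition $B-A=p/(1-\alpha)$ would give
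$$v\ge(1-\alpha)B\ge p,$$
a contradiction. So every member is silent.

When everyone is silent, the distribution of $y$ given $\omega$ does not depend on $\theta$. The inequality $v<p$ then requires $\theta$ to be at distance less than $\sqrt p$ from the mean of that distribution. At most one of the $N$ points qualifies.

For every $\omega$, the average of $v$ over the $N$ profiles is therefore at least $p(1-1/N)\ge p(1-\sqrt p)$. Averaging over $\omega$ proves the claim. ∎

## References

1. D. Abreu and A. Sen. Virtual implementation in Nash equilibrium. *Econometrica*, 1991.
2. M. Camara, N. Immorlica and B. Lucier. Eliciting informed preferences. arXiv:2505.19570.
3. F. Castro, J. Gao and S. Martin. Human-AI interactions and societal pitfalls. arXiv:2309.10448.
4. K. Chen, J. Huang and Y. Luo. Generative AI as digital representatives in collective decision-making: A game-theoretical approach. arXiv:2512.12582.
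5. J. Eguia, N. Immorlica, K. Ligett, E. G. Weyl and D. Xefteris. Quadratic voting with multiple alternatives. Working paper, 2019.
6. H. Gersbach, A. Mamageishvili and O. Tejada. Assessment voting in large electorates. arXiv:1712.05470.
7. I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 1952.
8. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
9. H. P. Grüner and T. Tröger. Linear voting rules. *Econometrica*, 2019.
10. T. Groves and J. Ledyard. Optimal allocation of public goods: A solution to the "free rider" problem. *Econometrica*, 1977.
11. D. Jarrett et al. Language agents as digital representatives in collective decision-making. NeurIPS workshop paper, 2023.
12. V. Krishna and J. Morgan. Majority rule and utilitarian welfare. *American Economic Journal: Microeconomics*, 2015.
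13. S. Lalley and E. G. Weyl. Nash equilibria for quadratic voting. arXiv:1409.0264.
14. J. Ledyard. The pure theory of large two-candidate elections. *Public Choice*, 1984.
15. T. Lewis and D. Sappington. Supplying information to facilitate price discrimination. *International Economic Review*, 1994.
16. J. Low, O. Duys, C. Formanek, M. Bakker and L. Hammond. Habermolt: Delegating deliberation to AI representatives. arXiv:2605.24413.
17. D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
18. M. Monroe and B. Waggoner. Public projects with preferences and predictions. arXiv:2403.01042.
19. M. Osborne, J. Rosenthal and M. Turner. Meetings with costly participation. *American Economic Review*, 2000.
20. Y. Qi, S. Majumdar and E. Pournaras. AI alignment for digital democracy: Fairer voters representation against LLM biases. arXiv:2610.32780.
21. J. Rowe, D. Whitley, L. Barbulescu and J.-P. Watson. Properties of Gray and binary representations. *Evolutionary Computation*, 2004.
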